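# A sharp approximation result for radial nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functions with an integral representation over the translates and dilates of a bounded monotone radial profile are approximated by nets with $K$ components. For Lebesgue measure on a cube in dimension $d\ge2$ and $1\le q\le2$ we obtain the $L^q$-rate $K^{-1/2}(K\log K)^{-1/(2d)}$ with bounded weights. For indicators of balls this rate cannot be improved, even with arbitrary weights. Thus the rate $K^{-1/2-1/(2d)}$, which is optimal in $L^2$ for threshold neural nets with bounded weights, is not optimal for radial nets. A smaller logarithmic gain is proved for $2<q<\infty$. For $q\le2$ we also find the exact rate of the wavelet nets generated by $(1-|x|^2)_+^k$, where $k$ is an integer and $2k+1\le d$. The proofs use thresholding of Gaussian random waves and an inequality of Strichartz type.

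*Keywords:* radial basis functions; wavelet nets; neural nets; exact approximation rates; lower bounds

## 1 Introduction

The bias of a net estimator depends on how well a continuous net $f=\int\phi_\vartheta\,d\nu(\vartheta)$ can be approximated by $K$ of its basis functions. Random sampling gives the rate $K^{-1/2}$ (Barron (1993), Yukich, Stinchcombe, and White (1995)). Döhler and Rüschendorf (2001) improved this rate for several types of nets on $\mathbb R^d$, in $L^q(\mu)$ for any probability measure $\mu$. Let $q^*$ be the least even integer $\ge q$. For radial basis functions $\varrho(|\delta(x-\gamma)|)$ with monotone $\varrho$ they obtained $K^{-1/2-1/(q^*(d+3))}$. For wavelet nets with a compactly supported Lipschitz generator they obtained $K^{-1/2-1/(3dq^*)}$. We ask how far these bounds can be improved.

More is known for neural nets. Makovoz (1996) proved the $L^2$-rate $K^{-1/2-1/(2d)}$ for threshold units. Ma, Siegel, and Xu (2022) derived the same rate in sup-norm from the discrepancy theorem of Matoušek (1995), and this argument also applies to indicators of balls. For ReLU$^k$ nets Siegel and Xu (2024) and Siegel (2023) obtained $K^{-1/2-(2k+1)/(2d)}$, together with lower bounds that match up to logarithms. For sufficiently smooth radial profiles, Shao, Pieper, and Tian (2026) identify the spaces of continuous nets with Besov spaces.

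These results suggest that $K^{-1/2-1/(2d)}$ is also the optimal rate for radial nets with monotone profile. We show that it is not. For Lebesgue measure on a cube, $d\ge2$ and $1\le q\le2$, every monotone profile with values in $[0,1]$ admits the rate

$$K^{-\frac12}(K\log K)^{-\frac1{2d}}, \tag{1}$$

with the same weight bound as in Döhler and Rüschendorf (Theorem 3.4). For indicators of balls, (1) is also a lower bound, with no restriction on the weights (Theorem 3.2). The same theorem gives the exact rate for a family of wavelet nets. With bounded weights, balls even approximate the class of continuous threshold neural nets faster in $L^2$ than threshold units do (Theorem 3.6). For $2<q<\infty$ we prove a logarithmic gain but do not determine its exact exponent. Our upper bounds do not cover singular measures.

The gain comes from the dilation parameter. At frequency $\lambda$ there are about $\lambda^{d+1}$ distinguishable balls in a space of dimension $\lambda^d$. For independent random vectors such redundancy is known to give logarithmic gains (Gluskin (1989), Venkataramanan, Sarkar, and Tatikonda (2014)). Here the basis is deterministic. We replace independence by an inequality for waves in the spirit of Strichartz (1977). One lemma on thresholded Gaussian waves then gives both bounds. The upper bound also uses Maurey's sampling argument, and the lower bound uses a count of sign patterns as in Maiorov and Ratsaby (1999).

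## 2 Approximation rates for redundant nets

Let $\mu$ be a probability measure on $U$, and let $\mathcal F_0=\{\phi_\vartheta;\ \vartheta\in\Theta\}$ be a jointly measurable family of functions $U\to[0,1]$. The continuous nets are the functions

$$f_\nu=\int_\Theta\phi_\vartheta\,d\nu(\vartheta),$$

where $\nu$ is a signed measure of finite total variation $|\nu|$. By $\mathcal Z_K(\mathcal F_0)$ we denote the class of finite nets $\sum_{i=1}^K\beta_i\phi_{\vartheta_i}$. We call $\sum|\beta_i|$ the *weight* of such a net.

Let $V$ be the closed convex hull of $\mathcal F_0\cup(-\mathcal F_0)$ in $L^q(\mu)$. By boundedness it is the same set for all $1\le q<\infty$. Its Minkowski functional satisfies $\|f_\nu\|_V\le|\nu|$. For a probability measure $P$ on $\Theta$ put

$$Tw=\int w(\vartheta)\phi_\vartheta\,dP(\vartheta).$$

We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$ and $\|\cdot\|_{P,p}$ for that of $L^p(P)$. Thus $\|Tw\|_V\le\|w\|_{P,1}$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $K$. Throughout,

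$$m=\lceil n/\log n\rceil .$$

**Theorem 2.1** *Let $\alpha,\kappa>0$ and $2\le q<\infty$. Assume that for every large $n$ there are a probability measure $P$ on $\Theta$, a linear space $\mathcal W\subset L^3(P)$ and a jointly measurable decomposition*

$$\phi_\vartheta=\ell_\vartheta+Tw_\vartheta+h_\vartheta,\qquad w_\vartheta\in\mathcal W,\quad\vartheta\in\Theta, \tag{2}$$

*with the following properties.*

1. *The $\ell_\vartheta$ span a space of dimension at most $Cm$, and $\|w_\vartheta\|_{P,2}^2\le Cn$, $\|h_\vartheta\|_2\le Cn^{-\alpha}$.*

2. *$\|w\|_{P,3}^3\le Cn^{1/2-\kappa}\|w\|_{P,2}^3$ for all $w\in\mathcal W$.*

3. *(Required only if $q>2$.) The functions $h^x:\vartheta\mapsto h_\vartheta(x)$ satisfy $\|h^x\|_{P,2}\le Cm^{-\alpha}$ for almost all $x$. For every finitely supported probability measure $Q$ on $\Theta$, some subspace of $L^2(Q)$ of dimension at most $m$ is within distance $Cm^{-\alpha}$ of almost all $h^x$.*

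*Then for every $f\in V$ and $K\ge2$ there is a net $f_K\in\mathcal Z_K(\mathcal F_0)$ of weight at most $2$ with*

$$\|f-f_K\|_q\le CK^{-\frac12-\alpha}(\log K)^{-\frac{2\alpha}q}. \tag{3}$$

The main step is the following lemma. A Gaussian density of size $\sqrt n$ can be replaced by a density of total mass $\sqrt{n/\log n}$ that represents almost the same function.

**Lemma 2.2** *Assume conditions 1 and 2, and let $2\le q<\infty$. Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and let $A:\mathbb R^N\to\mathcal W\subset L^2(P)$ be a linear map whose Hilbert–Schmidt and operator norms satisfy*

$$\|A\|_{HS}^2\le Cn,\qquad\|A\|^2\le C\log n .$$

*Then $T(Ag)=TS+Y$ with random functions $S$ on $\Theta$ and $Y$ on $U$ such that*

$$E\|S\|_{P,1}\le C\sqrt m,\qquad (E|Y(x)|^q)^{1/q}\le Cn^{-\kappa/(8q)}\|h^x\|_{P,2}. \tag{4}$$

*In particular $E\|Y\|_2=o(n^{-\alpha})$. All bounds are uniform in $N$.*

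**Proof:** Write $W=Ag$ as $W(\vartheta)=v(\vartheta)\cdot g$. Put $\sigma(\vartheta)=|v(\vartheta)|$ and $\Gamma(\vartheta,\vartheta')=v(\vartheta)\cdot v(\vartheta')$. Then $\int\sigma^2dP\le Cn$. Since $\Gamma(\vartheta,\cdot)=Av(\vartheta)\in\mathcal W$, condition 2 gives

$$\int|\Gamma(\vartheta,\vartheta')|^3dP(\vartheta')\le Cn^{1/2-\kappa}(\log n)^{3/2}\sigma(\vartheta)^3. \tag{5}$$

Let $X$ be standard normal and $\varepsilon=\kappa/(16q)$. Define $a$ by $\Pr(|X|>a)=n^{-\varepsilon}$, so that $a\ge c\sqrt{\log n}$. Put

$$F(t)=n^\varepsilon\operatorname{sgn}(t)(|t|-a)_+,\qquad H(t)=F(t)-t .$$

We have $E\,XF(X)=EF'(X)=1$, and hence $E|F(X)|\le1/a$. The function $H$ is odd and $n^\varepsilon$-Lipschitz, and $E\,XH(X)=0$. Its Hermite expansion therefore has no terms of degree below three. For jointly standard normal $X,X'$ with correlation $\rho$, Mehler's formula yields

$$|E\,H(X)H(X')|\le|\rho|^3EH(X)^2\le n^{2\varepsilon}|\rho|^3. \tag{6}$$

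Let $D=\{\sigma^2\ge m\}$. Define $Z=\sigma H(W/\sigma)$ on $D$ and $Z=0$ elsewhere. Then

$$E\|W+Z\|_{P,1}\le\sqrt m+\frac1a\int\sigma\,dP\le C\sqrt m. \tag{7}$$

Next we show that every linear functional of $Z$ is small. By (5) and (6), for $\vartheta\in D$,

$$\int_D|E\,Z(\vartheta)Z(\vartheta')|\,\sigma(\vartheta')\,dP(\vartheta')\le\frac{n^{2\varepsilon}}{\sigma(\vartheta)^2\sqrt m}\int|\Gamma(\vartheta,\vartheta')|^3dP(\vartheta')\le Cn^{-\kappa/2}\sigma(\vartheta).$$

Schur's test with the weight $\sigma$ gives, for all $u\in L^2(P)$,

$$E\langle Z,u\rangle^2\le Cn^{-\kappa/2}\|u\|_{P,2}^2. \tag{8}$$

As a function of $g$, $\langle Z,u\rangle$ is odd and has Lipschitz constant at most $n^\varepsilon\|A\|\,\|u\|_{P,2}$. By Gaussian concentration its $L^{2q-2}$-norm is at most $Cn^{2\varepsilon}\|u\|_{P,2}$. With (8) and the Cauchy–Schwarz inequality we obtain

$$E|\langle Z,u\rangle|^q\le Cn^{-\kappa/4+2\varepsilon(q-1)}\|u\|_{P,2}^q\le Cn^{-\kappa/8}\|u\|_{P,2}^q. \tag{9}$$

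Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the span of the coordinate functions of $\vartheta\mapsto\ell_\vartheta$. It has rank at most $Cm$, so $E\|\Pi Z\|_{P,2}^2\le Cm$ by (8). The function $Z'=Z-\Pi Z$ again satisfies (8) and (9), and $\int Z'(\vartheta)\ell_\vartheta\,dP(\vartheta)=0$. Put

$$S=W+Z'-\int Z'(\vartheta)w_\vartheta\,dP(\vartheta),\qquad Y(x)=-\langle Z',h^x\rangle .$$

Then $TW=TS+Y$ by (2), and (9) gives the bound for $Y$. By (8) and Fubini's theorem,

$$E\Big\|\int Z'(\vartheta)w_\vartheta\,dP(\vartheta)\Big\|_{P,2}^2\le Cn^{1-\kappa/2}\le Cm .$$

Together with (7) and the bound for $\Pi Z$, this proves the bound for $S$. Finally $\int\|h^x\|_{P,2}^2\,d\mu(x)\le Cn^{-2\alpha}$, which gives $E\|Y\|_2=o(n^{-\alpha})$. □

**Proof of Theorem 2.1:** Put $\delta_n=m^{-\alpha}(\log n)^{-2\alpha/q}$ and consider on $L^q(\mu)$ the seminorm

$$\mathcal N(f)=\inf_v\Big(\frac{\|v\|_V}{\sqrt m}+\frac{\|f-v\|_q}{\delta_n}\Big).$$

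*Step 1: Gaussian sums.* We claim that for all large $n$, all $K$ and all $\vartheta_1,\dots,\vartheta_K$,

$$E\,\mathcal N\Big(K^{-1/2}\sum_{i=1}^Kg_i\phi_{\vartheta_i}\Big)\le C. \tag{10}$$

For $z\in\mathbb R^K$ let $Gz=K^{-1/2}\sum z_i\phi_{\vartheta_i}$. Define $Lz$, $A_0z$ and $Bz$ in the same way from $\ell_{\vartheta_i}$, $w_{\vartheta_i}$ and $h_{\vartheta_i}$. Choose an orthogonal projection $\Pi$ in $\mathbb R^K$ of rank at most $Cm$ whose range contains

- the orthogonal complement of $\ker L$,
- the first $\min(m,K)$ right singular vectors of $A_0$,
- if $q>2$, the subspace of condition 3 for the empirical measure $Q$ of the $\vartheta_i$, embedded by the isometry $u\mapsto K^{-1/2}(u(\vartheta_i))_i$.

Since $\|A_0\|_{HS}^2\le Cn$, the map $A=A_0(I-\Pi)$ satisfies $\|A\|^2\le Cn/m$. So Lemma 2.2 applies, and

$$Gg=(G\Pi g+TS)+\big(Y+B(I-\Pi)g\big). \tag{11}$$

As $\|Gz\|_V\le|z|$, the first bracket has expected $V$-norm at most $C\sqrt m$. Also $E\|Y\|_q\le C\delta_n$ by Lemma 2.2 and, if $q>2$, condition 3.

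Let $s(x)^2$ be the variance of the Gaussian variable $(B(I-\Pi)g)(x)$. Condition 1 gives $\int s^2d\mu\le Cn^{-2\alpha}$. If $q>2$, then $s\le Cm^{-\alpha}$ by the choice of $\Pi$. Hence

$$E\|B(I-\Pi)g\|_q^q=C\int s^qd\mu\le Cm^{-\alpha(q-2)}n^{-2\alpha}\le C\delta_n^q .$$

This proves (10).

*Step 2: A recursion.* Let $f$ be a finite convex combination of elements of $\pm\mathcal F_0$. Sample $K$ elements independently according to its coefficients, and let $f'$ be their mean. Symmetrization and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand (1991)) turn (10) into $E\,\mathcal N(f-f')\le CK^{-1/2}$. So for some sample

$$f=f'+v+e,\qquad\|v\|_V\le C_1\sqrt{m/K},\qquad\|e\|_q\le C_1\delta_nK^{-1/2},$$

where $C_1$ does not depend on $n$, $K$ or $f$.

Let $b=2^{-\alpha-2}$. Fix $\eta>0$ with $C_1\sqrt\eta<b$ and take $n=\lceil\eta K\log K\rceil$. Then $m/K\to\eta$. Thus for large $K$ we have $v\in bV$ and $\|e\|_q\le Cr_K$, where $r_K=K^{-1/2-\alpha}(\log K)^{-2\alpha/q}$.

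Let $\mathcal E_K$ be the supremum over $f\in V$ of the $L^q$-distance from $f$ to the nets in $\mathcal Z_K(\mathcal F_0)$ of weight at most $2$. Approximate $v$ by $K$ further terms. The total weight is at most $1+2b\le2$, and finite convex combinations are dense in $V$. Therefore

$$\mathcal E_{2K}\le Cr_K+b\,\mathcal E_K .$$

For large $K$ we have $r_K\le2^{\alpha+1}r_{2K}$, and so $\mathcal E_{2K}/r_{2K}\le C+\frac12\mathcal E_K/r_K$. Hence $\mathcal E_K/r_K$ is bounded along the powers of two. Since $\mathcal E_K$ is nonincreasing, (3) follows. □

**Remark 2.3**

a) A smaller choice of $b$ replaces the weight bound $2$ by any number greater than $1$.

b) A function with constant modulus on a set of measure $1/n$, and zero elsewhere, has $\|w\|_{P,3}^3=n^{1/2}\|w\|_{P,2}^3$. Condition 2 excludes such concentration with a polynomial margin. This is how the redundancy of the basis enters.

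## 3 Examples

From now on $d\ge2$, $U=[0,1]^d$, $\mu$ is Lebesgue measure and $\vartheta=(\gamma,\delta)\in\mathbb R^d\times\mathbb R$. By translation and scaling, the upper bounds extend to every $\mu$ with bounded support and bounded density. Put

$$\lambda=n^{1/d},\qquad\lambda_0=m^{1/d}.$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with support in $(-2,2)^d$ and $\chi=1$ on $U$. Let $c_\xi=c_\xi(\vartheta)$, $\xi\in\mathbb Z^d$, be the Fourier coefficients of $\chi\phi_\vartheta$ on $[-\pi,\pi]^d$. If $u$ is supported in $[-2,2]^d$ and $R\ge1$, then averaging Parseval's identity over $|y|\le1/R$ gives

$$\sum_{|\xi|>R}|\hat u(\xi)|^2\le C\sup_{|y|\le1/R}\int|u(x+y)-u(x)|^2dx. \tag{12}$$

Under $P$ let $\delta=1/r$, with $(\gamma,r)$ uniform on $[-2\pi,2\pi]^d\times(0,1]$. Fix a smooth $\chi_1:\mathbb R^d\to[0,1]$ with support in $(-2\pi,2\pi)^d$ and $\chi_1=1$ on $[-\pi,\pi]^d$. For a number $p$ and a function $b$ on $(0,1]$ define the waves

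$$u_\xi(\gamma,r)=\chi_1(\gamma)e^{i\xi\cdot\gamma}\,b(r)\cos(r|\xi|-p\pi/2),\qquad\lambda_0<|\xi|\le2\lambda. \tag{13}$$

Let $\mathcal W$ consist of their real-valued linear combinations.

**Lemma 3.1** *Suppose that $0\le b\le C(\log n)^C$ and that $b\ge c$ on $[\frac14,\frac12]$. Then, for large $n$,*

$$c\sum|a_\xi|^2\le\Big\|\sum a_\xi u_\xi\Big\|_{P,2}^2\le C\|b\|_\infty^2\sum|a_\xi|^2, \tag{14}$$

*and $\mathcal W$ satisfies condition 2 with $\kappa=1/(5d)$.*

**Proof:** Parseval's identity in $\gamma$ gives (14). For $v=\sum a_\xi e^{i(\xi\cdot\gamma\pm r|\xi|)}$, the same identity applied to $v^2$ gives

$$\|v\|_{P,4}^4=\sum_\zeta\int_0^1\Big|\sum_\xi a_\xi a_{\zeta-\xi}e^{\pm ir(|\xi|+|\zeta-\xi|)}\Big|^2dr\le CM\Big(\sum|a_\xi|^2\Big)^2 .$$

Here $M$ is the largest number of lattice points $\xi$ for which, with $\zeta$ fixed, $|\xi|+|\zeta-\xi|$ lies in a given unit interval in $[0,4\lambda]$. For the inequality, majorize $1_{[0,1]}$ by a Gaussian and apply Schur's test.

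The unit cubes around these lattice points lie between two ellipsoids $\{x;\ |x|+|\zeta-x|\le t\}$ whose parameters $t$ differ by at most $C$. Such an ellipsoid has volume $c_d\,t\,(t^2-|\zeta|^2)_+^{(d-1)/2}$. So $M\le C\lambda^{3/2}$ if $d=2$ and $M\le C\lambda^{d-1}$ if $d\ge3$. In both cases $M\le C\lambda^{d-1/2}$. For $w\in\mathcal W$ it follows that

$$\|w\|_{P,3}^3\le\|w\|_{P,2}\|w\|_{P,4}^2\le C\|b\|_\infty^2\,n^{1/2-1/(4d)}\|w\|_{P,2}^3 .\qquad□$$

### 3.1 Ball nets and wavelet nets

Let $\Psi_0$ be the indicator of the closed unit ball. For integers $k\ge1$ let $\Psi_k(x)=(1-|x|^2)_+^k$. These functions are Lipschitz and compactly supported, so they generate wavelet nets in the sense of Döhler and Rüschendorf. For $k\ge0$ take $\phi_\vartheta(x)=\Psi_k(\delta(x-\gamma))$ and put

$$\alpha=\frac{2k+1}{2d},\qquad p=\frac{d+1}2+k .$$

The Bessel function formula for the Fourier transform (Stein and Weiss (1971, Chapter IV)) gives, with a constant $c_*>0$ and uniformly in $\xi\ne0$,

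$$\hat\Psi_k(\xi)=c_*|\xi|^{-p}\big(\cos(|\xi|-p\pi/2)+O(|\xi|^{-1/2})\big). \tag{15}$$

**Theorem 3.2** *Let $k\ge0$ be an integer, $d\ge\max(2,2k+1)$ and $1\le q\le2$. Then for $K\ge2$*

$$cK^{-\frac12}(K\log K)^{-\alpha}\le\sup_{|\nu|\le1}\ \inf_{f_K\in\mathcal Z_K(\mathcal F_0)}\|f_\nu-f_K\|_q\le CK^{-\frac12}(K\log K)^{-\alpha}. \tag{16}$$

*The upper bound is attained by nets of weight at most $2$.*

**Proof:** *Upper bound.* It suffices to take $q=2$. Let $\bar r=\min(1,1/|\delta|)$. The support of $\phi_\vartheta$ meets $[-2,2]^d$ in a convex set of volume at most $C\bar r^d$ and surface area at most $C\bar r^{d-1}$. Every derivative $u$ of order $k$ of $\chi\phi_\vartheta$ is thus bounded by $C\bar r^{-k}$ and has total variation at most $C\bar r^{d-k-1}$. Hence

$$\int|u(x+y)-u(x)|^2dx\le C\bar r^{d-2k-1}|y|\le C|y| .$$

By (12), uniformly in $\vartheta$,

$$\sum_{|\xi|>R}|c_\xi|^2\le CR^{-2k-1}. \tag{17}$$

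Take $b=1_{[1/4,1/2]}$ in (13). On $U$ we have $Tu_\xi=s_\xi e^{i\xi\cdot x}$, where by (15), for large $n$,

$$s_\xi=(4\pi)^{-d}\int_{1/4}^{1/2}r^d\hat\Psi_k(r\xi)\cos(r|\xi|-p\pi/2)\,dr\ge c|\xi|^{-p}. \tag{18}$$

Let $\ell_\vartheta$ and $h_\vartheta$ be the parts of the Fourier series of $\chi\phi_\vartheta$ with $|\xi|\le\lambda_0$ and $|\xi|>\lambda$, respectively. Put $w_\vartheta=\sum_{\lambda_0<|\xi|\le\lambda}c_\xi u_\xi/s_\xi$. Then (2) holds, and $\|h_\vartheta\|_2\le Cn^{-\alpha}$. Summing (17) over dyadic shells gives $\|w_\vartheta\|_{P,2}^2\le C\lambda^{2p-2k-1}=Cn$. This is condition 1. Lemma 3.1 gives condition 2, and Theorem 2.1 applies.

*Lower bound.* It suffices to take $q=1$ and, by monotonicity, $K$ large. Let $\Delta_K(f)$ be the $L^1$-distance from $f$ to $\mathcal Z_K(\mathcal F_0)$, and let $D_K=\sup_{|\nu|\le1}\Delta_K(f_\nu)$. Take $n=\lceil BK\log K\rceil$ with a constant $B$ to be chosen. With $N=\lfloor\lambda/\sqrt d\rfloor$, $L=2N+1$ and independent standard normal $g_\xi$, define

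$$X(x)=L^{-d/2}\sum_{\xi\in\{-N,\dots,N\}^d}g_\xi\,(\cos\xi\cdot x+\sin\xi\cdot x).$$

Its covariance is $L^{-d}\sum\cos\xi\cdot(x-y)$. Let $x_1,\dots,x_I$ be the points of $(2\pi/L)\mathbb Z^d$ with $x_j+[0,2\pi/L)^d\subset U$. Then $cn\le I\le Cn$, and for each $x$ the variables $X_j=X(x+x_j)$ are independent standard normal.

By Sauer's lemma, balls cut out at most $(I+1)^{d+2}$ subsets of $I$ points. Once $K$ such subsets are fixed, the values of a net at the points lie in a linear space of dimension at most $CK$, because each term is a polynomial of degree at most $2k$ on its subset. A second application of Sauer's lemma shows that the vectors

$$\epsilon=\big(\operatorname{sgn}f_K(x+x_j)\big)_{j\le I},\qquad f_K\in\mathcal Z_K(\mathcal F_0),$$

with $\operatorname{sgn}0=1$, form a set $\Sigma$ of at most $(I+1)^{CK}$ elements. By translation invariance $\Sigma$ does not depend on $x$. For every net,

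$$\sum_j|X_j-f_K(x+x_j)|\ge\frac12\Big(\sum_j|X_j|-\max_{\epsilon\in\Sigma}\sum_j\epsilon_jX_j\Big).$$

The right side has expectation at least $\frac12\big(I\sqrt{2/\pi}-\sqrt{2I\log|\Sigma|}\big)$. This exceeds $I/4$ for all large $K$ if $B$ is large enough. Integration over $x\in[0,2\pi/L)^d$ yields

$$E\Delta_K(X)\ge c. \tag{19}$$

Let $X^0$ be the part of $X$ with $|\xi|\le\lambda_0$. Then $E\|X^0\|_2^2\le Cm/n\to0$. By (14) and (18), $n^{-\alpha}(X-X^0)=T(Ag)$ for a linear map $A$ into $\mathcal W$ of rank at most $Cn$ with

$$\|A\|\le Cn^{-\alpha}L^{-d/2}\lambda^p\le C .$$

Apply Lemma 2.2. The functional $\Delta_K$ is homogeneous and $1$-Lipschitz, and $\Delta_K(TS)\le D_K\|S\|_{P,1}$. So (19) gives

$$cn^{-\alpha}\le E\Delta_K(TS)+o(n^{-\alpha})\le C\sqrt m\,D_K+o(n^{-\alpha}).$$

Since $m\le CK$, the lower bound follows. □

The bounds of Döhler and Rüschendorf are stated for a fixed function. The rate (16) is optimal in this sense too.

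**Corollary 3.3** *Under the assumptions of Theorem 3.2, let $t_K>0$ and $t_K=o(K^{-1/2}(K\log K)^{-\alpha})$. Then some continuous net $f_\nu$ has $\limsup_K\Delta_K(f_\nu)/t_K=\infty$.*

**Proof:** Otherwise the closed sets $\{\nu;\ \Delta_K(f_\nu)\le jt_K\text{ for all }K\}$, $j\in\mathbb N$, cover the Banach space of finite signed measures. By Baire's theorem one of them contains a ball. Since $\Delta_{2K}(f-f')\le\Delta_K(f)+\Delta_K(f')$, we get $D_{2K}=O(t_K)$. This contradicts (16). □

### 3.2 Radial basis function nets

Let $\varrho:[0,\infty)\to[0,1]$ be monotone and $\phi_\vartheta(x)=\varrho(|\delta(x-\gamma)|)$. No regularity of $\varrho$ is assumed.

**Theorem 3.4** *Let $d\ge2$ and $1\le q<\infty$. For every continuous net $f_\nu$ and $K\ge2$ there is a net $f_K\in\mathcal Z_K(\mathcal F_0)$ of weight at most $2|\nu|$ with*

$$\|f_\nu-f_K\|_q\le C|\nu|\,K^{-\frac12-\frac1{2d}}(\log K)^{-\frac1{d\max(q,2)}}. \tag{20}$$

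*The constant depends only on $d$ and $q$.*

**Proof:** We may assume $q\ge2$. We verify conditions 1–3 with $\alpha=1/(2d)$, using the waves (13) with $p=(d+1)/2$. After a change on null sets, the basis functions with $\delta\ne0$ have the form

$$\phi_\vartheta(x)=\varrho(\infty)\pm\int1\{|x-\gamma|\le t/|\delta|\}\,d\tau(t), \tag{21}$$

where $\tau$ is a positive measure on $(0,\infty)$ of mass at most $1$. Those with $\delta=0$ are constant. Put $\omega(h)=\sup_t\tau([t,te^h])$. This function is nondecreasing, and $\omega(ah)\le(a+1)\omega(h)$ for $a>0$.

*Step 1: Choice of the cut-off frequency.* For $|y|\le1$ we claim that

$$\int_{[-2,2]^d}|\phi_\vartheta(x+y)-\phi_\vartheta(x)|^2dx\le C|y|\big(\omega(|y|)+|y|\big). \tag{22}$$

Let $A_t$ be the set of $x\in[-2,2]^d$ for which the ball of radius $z=t/|\delta|$ around $\gamma$ contains exactly one of $x$ and $x+y$. Its volume is at most $C|y|\min(z,1)^{d-1}$. By (21) the left side of (22) is at most

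$$\int\!\!\int_{A_t}|\phi_\vartheta(x+y)-\phi_\vartheta(x)|\,dx\,d\tau(t).$$

If $z\le2|y|$, the inner integral is at most $C|y|^d\le C|y|^2$. If $z>2|y|$, both points are at distance at least $z/2$ from $\gamma$. The integrand is then at most $\omega(2|y|/z)\le(1+2/z)\omega(|y|)$. As $d\ge2$, this proves (22).

Let $\Lambda$ be the smallest of the numbers $2^j\lambda_0$, $j\ge0$, with $\omega(1/\Lambda)\le\Lambda/\lambda$. Then $\lambda_0\le\Lambda\le2\lambda$. From (12), (22) and $\Lambda^2\ge\lambda$ we get

$$\sum_{|\xi|>R}|c_\xi|^2\le C\Big(\frac{\omega(1/R)}R+\frac1{R^2}\Big)\le\frac{C\Lambda^2}{R^2\lambda},\qquad1\le R\le\Lambda. \tag{23}$$

If $\Lambda=\lambda_0$, take $\mathcal W=\{0\}$ and omit Step 2.

*Step 2: Representation of exponentials.* Suppose $\Lambda>\lambda_0$ and put $J=\Lambda/(2\lambda)$. Then $1/\log n\le J\le1$, and $\omega(2/\Lambda)>J$ by minimality. Replacing $\varrho$ by $\varrho(t_0\,\cdot)$ only reparametrizes $\mathcal F_0$. So we may assume that

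$$\tau([1,e^{2/\Lambda}])>J. \tag{24}$$

Let $\psi=\psi_0*\psi_0$, where $\psi_0\ge0$ is smooth, even and positive exactly on $(-\frac13,\frac13)$. Then $\hat\psi\ge0$ everywhere and $\hat\psi\ge c$ on $[-3,3]$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, with $\zeta=0$ on $[0,\frac12]$ and $\zeta=1$ on $[1,\infty)$. For a small constant $\eta\in(0,\frac14]$ take

$$b(r)=r^{-(d-1)/2}\,\psi(r)\,\zeta\big(r/(\eta J)\big).$$

Then $\|b\|_\infty\le CJ^{-(d-1)/2}$, and each derivative of $b$ is bounded by a power of $\log n$. Lemma 3.1 gives condition 2. We claim that for every fixed $N$, uniformly for $x\in U$ and $\lambda_0<|\xi|\le\Lambda$,

$$Tu_\xi(x)=s_\xi e^{i\xi\cdot x}+O(\lambda^{-N}),\qquad|s_\xi|\ge cJ|\xi|^{-p}, \tag{25}$$

with real $s_\xi=s_{-\xi}$. The constant in (21) contributes $O(\lambda^{-N})$ because $\chi_1$ is smooth. It remains to integrate

$$I_t(x)=\iint u_\xi(\gamma,r)\,1\{|x-\gamma|\le rt\}\,d\gamma\,dr$$

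with respect to $\tau$.

Let $t>2$. Repeated integration by parts gives

$$\int_s^\infty b(r)\cos(r|\xi|-p\pi/2)\,dr=\operatorname{Re}\big(a(s)e^{is|\xi|}\big)+O(\lambda^{-N}),$$

where $a$ is a linear combination of $b$ and its derivatives with bounded coefficients. Insert $s=|x-\gamma|/t$. The resulting integrals over $\gamma$ have the phases $\xi\cdot\gamma\pm|\xi||x-\gamma|/t$, whose gradients have length at least $|\xi|/2$. On the support of the amplitude we have $|x-\gamma|\ge\eta J$. So all derivatives of the amplitude, and of the phase divided by $|\xi|$, are bounded by powers of $\log n$. Integration by parts in $\gamma$ gives $I_t=O(\lambda^{-N})$, uniformly in $t>2$.

Let $t\le2$. Then $\chi_1=1$ on the domain of integration, and

$$I_t(x)=e^{i\xi\cdot x}\int_0^1b(r)\cos(r|\xi|-p\pi/2)\,(rt)^d\hat\Psi_0(rt\xi)\,dr .$$

Insert (15). Relative to $|\xi|^{-p}$, its error term contributes $O(|\xi|^{-1/2})$, and dropping the factor $\zeta$ costs $O(\eta J)$. Write the product of the two cosines as a sum. The term with frequency $|\xi|(t+1)$ contributes $O(1/|\xi|)$. Therefore

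$$I_t(x)=\frac{c_*}4\,e^{i\xi\cdot x}|\xi|^{-p}\Big(t^{(d-1)/2}\hat\psi\big(|\xi|(t-1)\big)+O\big(\eta J+|\xi|^{-1/2}\big)\Big),$$

with an implied constant that does not depend on $\eta$. The main term in the bracket is nonnegative, and it is at least $c$ on the interval in (24). For $\eta$ small and $n$ large this proves (25).

*Step 3: Condition 1.* Let $\Phi:\mathbb R^d\to[0,1]$ be smooth and even, with $\Phi(\xi)=1$ for $|\xi|\le\frac12$ and $\Phi(\xi)=0$ for $|\xi|\ge1$. Put

$$\ell_\vartheta(x)=\sum_{|\xi|\le\lambda_0}\Phi(\xi/\Lambda)c_\xi e^{i\xi\cdot x},\qquad w_\vartheta=\sum_{\lambda_0<|\xi|\le\Lambda}\Phi(\xi/\Lambda)\frac{c_\xi}{s_\xi}u_\xi ,$$

and define $h_\vartheta$ by (2). Let $\tilde\phi_\vartheta$ be the periodic extension of $\chi\phi_\vartheta$, and let $\check\Phi$ be the inverse Fourier transform of $\Phi$. By (25) with $N$ large, uniformly in $\vartheta$ and $x\in U$,

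$$h_\vartheta(x)=\int\big(\tilde\phi_\vartheta(x)-\tilde\phi_\vartheta(x-y)\big)\Lambda^d\check\Phi(\Lambda y)\,dy+O(1/\lambda). \tag{26}$$

So (23) with $R=\Lambda/2$ gives $\|h_\vartheta\|_2^2\le C/\lambda=Cn^{-2\alpha}$. If $\Lambda=\lambda_0$, then $w_\vartheta=0$. Otherwise (14), (23) and (25) give

$$\|w_\vartheta\|_{P,2}^2\le CJ^{-(d+1)}\sum_{R=\Lambda/2,\,\Lambda/4,\dots}R^{d+1}\frac{\Lambda^2}{R^2\lambda}\le\frac C\lambda\Big(\frac\Lambda J\Big)^{d+1}\le Cn .$$

*Step 4: Condition 3.* For a probability measure $Q$ on $\Theta$, let $d_Q(x,x')$ be the $Q\otimes\tau$-measure of the balls in (21) that contain exactly one of $x$ and $x'$. Then

$$\int|\phi_\vartheta(x)-\phi_\vartheta(x')|^2dQ(\vartheta)\le d_Q(x,x'). \tag{27}$$

Under $P$ the centre is uniform on a cube, so $d_P(x,x')\le C|x-x'|$. With (26) this gives $\|h^x\|_{P,2}\le C\Lambda^{-1/2}\le Cm^{-\alpha}$.

For general $Q$ we use the packing lemma of Haussler (1995), in the form of Matoušek (1999, Lemma 5.14). It states that if a set system has $O(N^d)$ traces on any $N$ elements, then a subfamily whose pairwise symmetric differences have probability at least $\varepsilon$ has $O(\varepsilon^{-d})$ members. The points of $\mathbb R^d$ have $O(N^d)$ membership patterns with respect to any $N$ balls. Hence there are $m$ points $x_j$ such that every $x\in\mathbb R^d$ has $\min_jd_Q(x,x_j)\le Cm^{-1/d}$.

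By (27), each function $\vartheta\mapsto\phi_\vartheta(x)$ is within $Cm^{-\alpha}$ in $L^2(Q)$ of the span of the $m$ functions $\vartheta\mapsto\phi_\vartheta(x_j)$. By (26), $h^x$ is, up to $O(1/\lambda)$, an integral of such functions against a measure of total variation at most $C$. So it obeys the same bound, and Theorem 2.1 gives (20). □

**Remark 3.5** Take $\varrho=1_{[0,1]}$. By Theorem 3.2 and Corollary 3.3, for $q\le2$ the rate (20) is the best one valid for all monotone profiles. For $2<q<\infty$ the lower bound in (16) remains true. The power of $K$ in (20) is therefore still optimal, and the best logarithmic factor lies between $(\log K)^{-1/(2d)}$ and $(\log K)^{-1/(qd)}$.

### 3.3 Neural nets

On $U$ every threshold unit has the form $H_\theta(x)=1\{e\cdot x\ge t\}$ with $\theta=(e,t)\in S^{d-1}\times\mathbb R$. There are now only $d$ parameters, and with bounded weights the logarithmic gain disappears. Part b) below serves as a comparison. Its proof uses the oscillating ridge functions of Makovoz (1996) and Siegel and Xu (2024) as test functions.

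**Theorem 3.6** *Let $d\ge2$, $K\ge2$, and let $\mathcal H$ be the class of functions $\int H_\theta\,d\nu(\theta)$ with $|\nu|\le1$.*

a) *Every $f\in\mathcal H$ is within $L^2$-distance $CK^{-1/2}(K\log K)^{-1/(2d)}$ of a net of $K$ indicators of balls with weight at most $2$.*

b) *For every $M>0$, some $f\in\mathcal H$ has $L^2$-distance at least $c(d,M)K^{-1/2-1/(2d)}$ from all nets of $K$ threshold units with weight at most $M$.*

**Proof:** a) Each $H_\theta$ is an $L^2$-limit of indicators of balls. So $\mathcal H$ is contained in the set $V$ generated by $\Psi_0$, and Theorem 2.1 applies as in Theorem 3.2.

b) Move the origin to the centre of $U$. Choose $\theta_i=(e_i,t_i)$, $i\le2K$, with $|t_i|\le\frac18$, such that the points $\pm\theta_i$ have mutual distances greater than $2\varepsilon$, where $\varepsilon=cK^{-1/d}$. Let $f=\frac1{2K}\sum H_{\theta_i}$.

Let $\chi_0\ge0$ be smooth, supported in $\{|x|\le\frac12\}$ and equal to $1$ on $\{|x|\le\frac14\}$. Let $\psi$ be smooth and supported in $(-1,1)$, with $\int_0^1\psi=1$ and vanishing moments of orders $0,\dots,d$. For a large constant $R$ put $L=R/\varepsilon$ and

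$$v_i(x)=L\chi_0(x)\psi\big(L(e_i\cdot x-t_i)\big).$$

With $D_i(\theta)=\min(1,|\theta-\theta_i|,|\theta+\theta_i|)$ we claim that

$$\langle v_i,H_{\theta_i}\rangle\ge c,\qquad|\langle v_i,H_\theta\rangle|\le C\big(1+LD_i(\theta)\big)^{-d-1}. \tag{28}$$

We have $\langle v_i,H_\theta\rangle=\int\psi(s)a(t_i+s/L)\,ds$, where $a(z)$ is the integral of $\chi_0H_\theta$ over $\{e_i\cdot x=z\}$. This gives the first bound, and also the second if $D=D_i(\theta)\le4/L$.

Let $D>4/L$. The moment conditions give $|\langle v_i,1\rangle|\le CL^{-d-1}$. Since $H_\theta+H_{-\theta}=1$ almost everywhere, we may assume $e\cdot e_i\ge0$. If $|e-e_i|<D/4$, then $|t-t_i|\ge3D/4$, and $H_\theta$ is constant on the support of $v_i$. If $|e-e_i|\ge D/4$, the boundary of the domain of integration in $a(z)$ moves with speed at most $C/D$. Then $|a^{(d+1)}|\le CD^{-d-1}$, and the moment conditions give (28).

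We have $\psi(L(e_j\cdot x-t_j))=\int\psi'(s)H_{(e_j,\,t_j+s/L)}(x)\,ds$. So (28), with $\chi_0^2$ in place of $\chi_0$, also yields

$$|\langle v_i,v_j\rangle|\le CL\big(1+LD_i(\theta_j)\big)^{-d-1}. \tag{29}$$

Now let $f_K=\sum_{j\le K}\beta_jH_{\theta_j'}$ have weight at most $M$. At least $K$ indices $i$ satisfy $D_i(\theta'_j)\ge\varepsilon$ for all $j$. Let $v$ be the sum of the corresponding $v_i$. For any $\theta$ and $s\ge1$, at most $Cs^d$ indices have $D_i(\theta)\le s\varepsilon$. Summing (28) and (29) therefore gives

$$\langle v,f-f_K\rangle\ge\frac c2-C(1+M)R^{-d-1},\qquad\|v\|_2^2\le CKL .$$

For $R=R(d,M)$ large we obtain $\|f-f_K\|_2\ge c(KL)^{-1/2}$, which is the assertion. □

## References

Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory 39*, 930–945.

Döhler, S. and L. Rüschendorf (2001). An approximation result for nets in functional estimation. *Statistics & Probability Letters 52*, 373–380.

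Gluskin, E. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik 64*, 85–96.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A 69*, 217–232.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Ma, L., J. Siegel, and J. Xu (2022). Uniform approximation rates and metric entropy of shallow neural networks. *Research in the Mathematical Sciences 9*, 46.

Maiorov, V. and J. Ratsaby (1999). On the degree of approximation by manifolds of finite pseudo-dimension. *Constructive Approximation 15*, 291–300.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory 85*, 98–109.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry 13*, 593–601.

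Matoušek, J. (1999). *Geometric Discrepancy*. Springer.

Shao, Z., K. Pieper, and X. Tian (2026). Sparse RBF networks for PDEs and nonlocal equations: function space theory, operator calculus, and training algorithms. arXiv:2601.17562.

Siegel, J. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Siegel, J. and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics 24*, 481–537.

Stein, E. and G. Weiss (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.

Strichartz, R. (1977). Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. *Duke Mathematical Journal 44*, 705–714.

Venkataramanan, R., T. Sarkar, and S. Tatikonda (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory 60*, 3265–3278.

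Yukich, J., M. Stinchcombe, and H. White (1995). Sup-norm approximation bounds for networks through probabilistic methods. *IEEE Transactions on Information Theory 41*, 1021–1027.
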